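# Risk of change point estimation for discretely observed ergodic diffusion processes with crossing diffusion coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-likelihood estimator locates a fixed change in the diffusion parameter at rate $n$ in probability. We ask whether the same rate holds in mean when the two diffusion matrices agree on a null set of states. For the loss $|\cdot|^p$, it does if and only if the local Kullback–Leibler divergence has a finite moment of order $-p$ under the invariant law. Otherwise the risk is asymptotically equal to a Feynman–Kac functional, with no regularity required of the null set, and no estimator improves on it by more than a factor $2^{p+1}$. We compute the order of this functional for all real analytic models, and its exact constant for regular crossings. If two scalar diffusion coefficients cross transversally, the optimal mean absolute error of the change time is of order $h^{3/4}$, where $h$ is the sampling step.

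*Keywords:* change point estimation, diffusion processes, discrete observations, Feynman–Kac functional, minimax risk.

## 1. Introduction

Let $\{X_t\}_{t\ge0}$ be a $d$-dimensional diffusion process whose coefficients switch once:
$$
dX_t=b_k(X_t)\,dt+a(X_t,\alpha_k^*)\,dW_t,\qquad k=\begin{cases}1,&t<\tau_*T,\\2,&t\ge\tau_*T.\end{cases}
$$
Here $W$ is a $d$-dimensional standard Wiener process and $\alpha_1^*,\alpha_2^*$ are fixed interior points of a compact convex set $\Theta_A$. The change point $\tau_*$ lies in $[\underline\tau,\overline\tau]\subset(0,1)$. The drifts are unknown and may be equal. We observe $X$ at $t_i=ih$, $0\le i\le n$, where $h=h_n\to0$, $T=nh\to\infty$ and $nh^2\to0$.

Write $A=aa^{\mathsf T}$, $A_k=A(\cdot,\alpha_k^*)$ and
$$
\Gamma(x)=\operatorname{tr}\bigl(A_1^{-1}A_2(x)-I_d\bigr)-\log\det A_1^{-1}A_2(x).
$$
This function measures what one increment starting at $x$ reveals about the regime. It vanishes exactly on the *blind set* $\mathcal Z=\{A_1=A_2\}$. The blind set is typically nonempty when the shape of the volatility changes, so that it rises in some states and falls in others. If $\mathcal Z$ is a null set, the change almost surely occurs outside it. Does $\mathcal Z$ still affect how well the change can be located?

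Several authors have studied this estimation problem. On a fixed time interval, see De Gregorio and Iacus (2008) and Iacus and Yoshida (2012). The latter proved $n(\hat\tau_n-\tau_*)=O_p(1)$ when the state at the change is almost surely outside $\mathcal Z$. For ergodic diffusions, Tonaki et al. (2021) obtained the same rate under their condition [B1-I], namely $\inf_x\Gamma(x)>0$, and Tonaki and Uchida (2021) kept this condition. All these results are in probability or in law. Convergence of moments for change point estimators goes back to Ibragimov and Has'minskii (1981), in models with a nondegenerate jump. For independent Gaussian observations with a random jump size, Chan (2023) noted that small jumps must be excluded to keep the limiting mean error finite. In a diffusion the jump size is a function of the moving state, and we know of no earlier determination of the risk in this case.

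We show that $\mathcal Z$ does not affect the rate in probability but can change the rate in mean. In particular, [B1-I] is necessary for a mean absolute error of order $n^{-1}$ when $d\le2$, and for a mean squared error of order $n^{-2}$ when $d\le4$.

The main difficulty is that the risk comes from events of vanishing probability, on which a weak limit theorem says nothing. We handle this with a reverse Hölder inequality for Feynman–Kac functionals, which follows from stationarity and the Markov property alone.

Section 2 contains the theorems. Section 3 concerns the nuisance parameters, and Section 4 gives examples. The proofs are collected in Section 5.

## 2. Main Results

Our conditions are the following.

**[C1]** The function $a$ is $C^4$ on $\mathbb R^d\times\Theta_A$, it is bounded together with its derivatives, and $\inf_{x,\alpha}\det A(x,\alpha)>0$. Each $b_k$ is $C^4$ with bounded derivatives of orders $1$ to $4$.

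**[C2]** For some $c>0$, $x\cdot b_k(x)\le-c|x|$ for large $|x|$ and $k=1,2$. The law of $X_0$ is invariant for the first regime.

**[C3]** There are $\Theta_A$-valued estimators $\hat\alpha_1,\hat\alpha_2$ and $\varepsilon>0$ such that $\|\hat\alpha_k-\alpha_k^*\|_{L^q}=O(h^{1/2+\varepsilon})$ for every $q<\infty$, uniformly in $\tau_*$.

**[B]** The set $\mathcal Z$ has Lebesgue measure zero, and $\liminf_{|x|\to\infty}\Gamma(x)>0$.

Under [C1] and [C2], $\exp(\epsilon\sqrt{1+|x|^2})$ is a Lyapunov function for both regimes when $\epsilon$ is small. Hence regime $k$ has a unique invariant law $\mu_k$, and all moments of $X_t$ are bounded uniformly in $t$, $n$ and $\tau_*$. By ellipticity, $\mu_k$ has a positive $C^2$ density $\rho_k$.

### 2.1. Risk of the change point estimator

With $\Delta X_i=X_{t_i}-X_{t_{i-1}}$, let
$$
F_i(\alpha)=h^{-1}\Delta X_i^{\mathsf T}A^{-1}(X_{t_{i-1}},\alpha)\Delta X_i+\log\det A(X_{t_{i-1}},\alpha).
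$$
The estimator $\hat\tau_n$ of Iacus and Yoshida (2012) and Tonaki et al. (2021) is any measurable minimizer over $\tau\in[0,1]$ of
$$
\sum_{i=1}^{[n\tau]}F_i(\hat\alpha_1)+\sum_{i=[n\tau]+1}^nF_i(\hat\alpha_2).
$$
We measure its error in time units, $e_n=T(\hat\tau_n-\tau_*)$. Rate $n$ thus means that $e_n$ is of order $h$.

Let $\mathcal W$ be a two-sided standard Wiener process and $\xi=\operatorname{argmax}_v\{\mathcal W(v)-|v|/2\}$. Let $Y$ be a stationary diffusion of the first regime, independent of $\xi$. For $p>0$ define
$$
\sigma(v)=\inf\Bigl\{t:\int_0^t\Gamma(Y_s)\,ds\ge v\Bigr\},\qquad R_p(h)=\mathbb E\bigl[\sigma(h|\xi|)^p\bigr].
$$

**Theorem 1.** Assume [C1]–[C3] and [B], and let $p>0$. Then $n(\hat\tau_n-\tau_*)=O_p(1)$, and the following hold uniformly in $\tau_*\in[\underline\tau,\overline\tau]$.

(i) If $\int\Gamma^{-p}d\mu_1<\infty$, then $\mathbb E|e_n|^p=O(h^p)$.

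(ii) If $\int\Gamma^{-p}d\mu_1=\infty$, then $R_p(h)/h^p\to\infty$ and
$$
\mathbb E|e_n|^p=(1+o(1))\,R_p(h).
$$

**Theorem 2.** Assume [C1], [C2], [B] and $\int\Gamma^{-p}d\mu_1=\infty$. Then
$$
\liminf_{n\to\infty}\ \frac1{R_p(h)}\ \inf_{\tilde\tau_n}\sup_{\tau_*\in[\underline\tau,\overline\tau]}\mathbb E|T(\tilde\tau_n-\tau_*)|^p\ge2^{-p-1}.
$$
The infimum is over all estimators, including those that know the coefficients of both regimes.

**Corollary 1.** Assume [C1]–[C3], [B] and $d\le2p$. An estimator with $\sup_{\tau_*}\mathbb E|\tilde\tau_n-\tau_*|^p=O(n^{-p})$ exists if and only if $\inf_x\Gamma(x)>0$.

**Remark 1.** In case (ii), these theorems give the exact asymptotic risk of $\hat\tau_n$ and the minimax rate. They do not identify the exact minimax constant.

### 2.2. Evaluation of the risk

**Theorem 3.** Assume [C1], [C2] and [B]. Suppose that $\Delta=A_1-A_2$ is $C^{k+1}$, and that at each point of $\mathcal Z$ some derivative of $\Delta$ of order at most $k$ is nonzero. Then
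$$
R_p(h)\asymp\int\min_{0\le j\le k}\Bigl(\frac{h}{|\partial_x^j\Delta(x)|^2}\Bigr)^{p/(j+1)}d\mu_1(x).
$$

Since $\mathcal Z$ is compact, Theorem 3 applies whenever $\Delta$ is real analytic.

Suppose next that $\mathcal Z$ is a nonempty compact $C^2$ submanifold without boundary, of codimension $m$, on which the Hessian $Q(z)=\partial_x^2\Gamma(z)$ has rank $m$. We call this a *regular crossing*. Let $\det'Q(z)$ be the product of the nonzero eigenvalues of $Q(z)$. Let $\omega_1(z),\dots,\omega_m(z)$ be the square roots of the nonzero eigenvalues of $A_1(z)Q(z)$. Put
$$
\Psi(s)=\int_{\mathcal Z}\frac{\rho_1(z)}{\sqrt{\det'Q(z)}}\prod_{j=1}^m\Bigl(\frac{2\pi\,\omega_j(z)s}{\sinh(\omega_j(z)s)}\Bigr)^{1/2}dz,
$$
where $dz$ is surface measure (counting measure if $m=d$) and $\Psi(0)$ is defined by continuity. Put also
$$
c_\gamma=\frac{64}\pi\int_0^\infty\Bigl(\frac8{1+w^2}\Bigr)^{\gamma}\frac{w^2\,dw}{(9+w^2)(1+w^2)^2}.
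$$

**Theorem 4.** Assume [C1], [C2] and [B], and let $\mathcal Z$ be a regular crossing. Then $\int\Gamma^{-p}d\mu_1=\infty$ if and only if $p\ge m/2$, and
$$
R_p(h)\sim\begin{cases}
\dfrac p2\,c_p\,\Psi(0)\,h^p\log\dfrac1h,&p=m/2,\\[3mm]
\displaystyle c_{(2p+m)/4}\;h^{(2p+m)/4}\int_0^\infty p\,s^{p-1-m/2}\,\Psi(s)\,ds,&p>m/2.
\end{cases}
$$

**Remark 2.** Let $\mathcal L_1$ be the generator of the first regime. By (5.3) below, $R_1(h)$ is an explicit average over $\lambda$ of $\int(-\mathcal L_1+\lambda\Gamma/h)^{-1}1\,d\mu_1$. The integrand is the torsion, or landscape, function of a Schrödinger operator. The minimum in Theorem 3 corresponds to the critical radius of Fefferman and Phong; see Shen (1995). Poggi (2021) compared that radius with the landscape function. Theorem 3 is an integrated counterpart of this comparison, which we prove directly.

## 3. Estimation of the nuisance parameters

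Condition [C3] is trivial if $\alpha_1^*$ and $\alpha_2^*$ are known. Otherwise suppose that $T\ge n^{\epsilon_0}$ for some $\epsilon_0>0$. Then [C3] holds for any estimators such that $\sqrt n(\hat\alpha_k-\alpha_k^*)$ is bounded in every $L^q$.

Following Tonaki et al. (2021), one may minimize $\sum F_i(\alpha)$ over the data in $[0,\underline\tau T]$ and in $[\tau'T,T]$, with $\overline\tau<\tau'<1$. For stationary data, Yoshida (2011) and Uchida and Yoshida (2012) give the $L^q$ bounds under their identifiability and smoothness conditions. The first segment is stationary. The second is within $O(e^{-cT})$ of a stationary one in total variation, which does not affect the bounds.

## 4. Examples

### 4.1. Crossing in dimension one

Let $d=1$ and suppose that $\ell=\log(A_2/A_1)$ has zeros, all of them simple. Then $Q(z)=\ell'(z)^2$. Since $\int_0^\infty(\sinh s)^{-1/2}ds=\frac12B(\frac14,\frac14)$, Theorems 1 and 4 give
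$$
\mathbb E|e_n|\sim C_*\,h^{3/4}\sum_{z\in\mathcal Z}\frac{\rho_1(z)}{A_1(z)^{1/4}\,|\ell'(z)|^{3/2}},\qquad C_*=\sqrt{\frac\pi2}\,B\Bigl(\frac14,\frac14\Bigr)c_{3/4}\approx20.2 .
$$

For instance, take
$$
dX_t=-\beta X_t\,dt+\exp\bigl(\alpha^{(1)}+\alpha^{(2)}\tanh X_t\bigr)\,dW_t,\qquad\beta>0,
$$
with $h=n^{-2/3}$. If $\alpha^{(2)}$ changes by less than $\alpha^{(1)}$ in absolute value, then $\mathcal Z$ is empty and every $L^p$ norm of $\hat\tau_n-\tau_*$ is $O(n^{-1})$. If it changes by more, there is one crossing. The optimal $L^1$ error is then of order $n^{-5/6}$, and the optimal $L^2$ error is of order $n^{-3/4}$. The slower rates therefore occur on an open set of parameter pairs.

### 4.2. Singular blind sets

If $d=1$ and the highest order of a zero of $\Delta$ is $k$, Theorem 3 gives $R_p(h)\asymp h^{(2p+1)/(2k+2)}$ for $p>1/(2k)$.

Let $d=2$ and suppose that $\Delta(x)=x_1x_2I_2$ near the origin. Substituting $x=h^{1/6}y$ shows that this neighbourhood contributes the order $h^{(p+1)/3}$ for $p>1/2$. A self-intersection of the blind curve thus raises the mean absolute error from $h^{3/4}$ to $h^{2/3}$.

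### 4.3. Flat contact

Suppose that $\mathcal Z=\{0\}$ and $\Gamma(x)\asymp e^{-1/|x|}$ near $0$. Then $\Gamma\le Ch$ on the ball of radius $r=1/\log(1/h)$. A path starting in the ball of radius $r/2$ stays in the larger ball for a time $cr^2$ with probability at least $1/2$. Hence
$$
R_p(h)\ge c\,(\log(1/h))^{-2p-d}.
$$
Here $e_n=O_p(h)$, although no estimator of the change time has a maximal risk that decays like a power of $h$.

## 5. Proofs

Constants $c,C>0$ do not depend on $n,\tau_*,t,x$, and inequalities are asserted for large $n$. We let $\tau_*$ depend on $n$, which yields the uniformity in Theorem 1. Matrix norms are Frobenius norms.

Only laws matter, so we take $a=A^{1/2}$ and write $a_k=a(\cdot,\alpha_k^*)$. By [C1], $\Gamma$ is bounded and
$$
\Gamma\asymp|A_1-A_2|^2\asymp|a_1-a_2|^2,\qquad\Gamma(y)\le C\{\Gamma(x)+|y-x|^2\}.\tag{5.1}
$$
By [B], $\{\Gamma\le\kappa\}$ is compact for small $\kappa$.

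Extend $X$ to all real times, stationary before $\tau_*T$, and put $Y_s^\pm=X_{\tau_*T\pm s}$. Let $P_x$ be the law given $X_{\tau_*T}=x$, so that $P=\int P_x\,d\mu_1(x)$. Under $P_x$ the processes $Y^+$ and $Y^-$ are independent, and $Y^+$ is a diffusion of the second regime.

By the time reversal theorem of Haussmann and Pardoux (1986), $Y^-$ is a diffusion with coefficient $a_1$ and drift $-b_1+\rho_1^{-1}\operatorname{div}(\rho_1A_1)$. This drift is locally Lipschitz. It has linear growth, because the Harnack and interior Schauder estimates on balls of radius $(1+|x|)^{-1}$ give $|\nabla\log\rho_1(x)|\le C(1+|x|)$.

Let $Y^0$ be a diffusion of the first regime started at $x$. For each of the three processes and $s\le1$, Gronwall's lemma and the boundedness of $a$ give
$$
\sup_{r\le s}|Y_r-x|\le C\{s(1+|x|)+\sqrt s\,U_s\},\qquad\mathbb E_xe^{cU_s^2}\le C.\tag{5.2}
$$

For $\bullet\in\{+,-,0\}$, define
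$$
V_t^\bullet=\frac1h\int_0^t\Gamma(Y_s^\bullet)\,ds,\qquad u_\lambda^\bullet(t,x)=\mathbb E_xe^{-\lambda V_t^\bullet},\qquad u^\bullet=u_1^\bullet.
$$
Each $V^\bullet$ is strictly increasing, since $Y_s^\bullet$ has a density and $\mathcal Z$ is null. Put
$$
I[f]=\int_0^\infty\!\!\int p\,t^{p-1}f(t,x)\,d\mu_1(x)\,dt,\qquad J^\pm=J^\pm(h)=I[u^\pm],\qquad J=J^++J^-.
$$
With $H(v)=P(|\xi|>v)$, stationarity gives $R_p(h)=I[\mathbb E_xH(V_t^-)]$.

**Lemma 1.** Let $\varpi$ be the image under $\lambda=(1+w^2)/8$ of the probability measure
$$
\frac{64\,w^2\,dw}{\pi(9+w^2)(1+w^2)^2}\quad\text{on }(0,\infty).
$$
Let $H_0(v)=\mathbb E[1\wedge e^{\mathcal W(v)-v/2}]$. Then
$$
H(v)=\int e^{-\lambda v}d\varpi(\lambda),\qquad ce^{-v}\le H(v)\le2H_0(v)\le2e^{-v/8}.
$$
In particular,
$$
R_p(h)=\int J^-(h/\lambda)\,d\varpi(\lambda).\tag{5.3}
$$

*Proof.* Let $\mathsf N$ be the standard normal distribution function. By Yao (1987), $|\xi|$ has density $3e^v\mathsf N(-3\sqrt v/2)-\mathsf N(-\sqrt v/2)$. Insert the classical formula
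$$
\mathsf N(-r\sqrt v/2)=\frac1\pi\int_0^\infty\frac r{r^2+w^2}\,e^{-v(r^2+w^2)/8}\,dw
$$
with $r=3$ and $r=1$, and integrate in $v$. This gives the representation of $H$. The inequalities follow from $\varpi([1/8,1])>0$, from $H_0(v)=2\mathsf N(-\sqrt v/2)$, and from $16w^2\le(9+w^2)(1+w^2)$. ∎

**Lemma 2.** Fix $\lambda,\kappa,M>0$ and let $u=u_\lambda^\bullet$.

(a) For each $t>0$, $\sup_xu(t,x)\to0$. For large $n$, $\sup_xu(t,x)\le e^{M(1-t)}$ for all $t$.

(b) If $\Gamma(x)\ge\kappa$, then $u(t,x)\le e^{-ct/h}+Ce^{-c/\sqrt h}e^{-t}$.

*Proof.* We may take $\kappa$ small. A point with $\Gamma(x)\ge\kappa$ is then at distance at least $c(1+|x|)$ from $\{\Gamma\le\kappa/2\}$. By (5.2), the path reaches this set before time $\sqrt h$ with probability at most $Ce^{-c/\sqrt h}$. This proves (b) without the factor $e^{-t}$.

On the compact set $\{\Gamma\le\kappa\}$, the continuous functions $u(t,\cdot)$ decrease to zero as $h\downarrow0$. Dini's theorem now gives the first part of (a). The second part, and the missing factor in (b), follow from the Markov property in the form
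$$
u(t+s,x)\le u(t,x)\sup_yu(s,y).\tag{5.4}
$$
∎

**Lemma 3.** For fixed $\lambda>0$ and $p/(p+1)<\theta\le1$,
$$
I[(u_\lambda^\pm)^\theta]\le CJ^\pm,\qquad ch^p\le J^\pm\le Ch^p\int\Gamma^{-p}d\mu_1.
$$
Moreover, for $\delta>0$,
$$
I\bigl[u^-(t,x)\{1-u^0(\delta t,x)\}\bigr]\le p\delta J^-.\tag{5.5}
$$

*Proof.* Fix a sign. Let $\mu$ be the invariant law of $Y=Y^\pm$, and define $I'$ like $I$, with $\mu$ in place of $\mu_1$.

Since $\Gamma$ is bounded, $I[u_\lambda^\theta]$ and $I'[u_\lambda^\theta]$ are at least $ch^p$. By Lemma 2 they are finite, and the set $\{\Gamma>\kappa\}$ contributes $O(h^p)$ to each. On its complement $\rho_1\asymp\rho_2$. The two integrals are therefore comparable, and we may work with $I'$.

Take a two-sided stationary version of $Y$. Put $u=u_\lambda$, $z_\lambda(t)=\int u(t,x)\,d\mu(x)$ and
$$
\tilde u(s,x)=\mathbb E\Bigl[\exp\Bigl(-\frac\lambda h\int_{-s}^0\Gamma(Y_r)\,dr\Bigr)\Bigm|Y_0=x\Bigr].
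$$
Stationarity and the Markov property give
$$
\int\tilde u(s,x)\,d\mu(x)=z_\lambda(s),\qquad\int\tilde u(s,x)u(t,x)\,d\mu(x)=z_\lambda(s+t).
$$
Taking $s=\delta t$ and rescaling $t$, we obtain
$$
I'\bigl[u(t,x)\{1-\tilde u(\delta t,x)\}\bigr]=\{1-(1+\delta)^{-p}\}I'[u]\le p\delta I'[u],\qquad I'[\tilde u(\delta t,x)]=\delta^{-p}I'[u].
$$
For $Y^-$ and $\lambda=1$ we have $\tilde u=u^0$, which proves (5.5).

For $y>0$ we have $u\wedge y\le u(1-\tilde u)+y\tilde u$. The choice $\delta=y^{1/(p+1)}$ gives
$$
I'[u\wedge y]\le(p+1)\,y^{1/(p+1)}I'[u].
$$
Now use the identity $u^\theta=\theta(1-\theta)\int_0^\infty(u\wedge y)\,y^{\theta-2}dy$ for $\theta<1$. Apply the last bound for $y\le1$, and $u\wedge y\le u$ for $y>1$. The integral converges because $\theta>p/(p+1)$, so $I'[u_\lambda^\theta]\le CI'[u_\lambda]$.

For an integer $N\ge1/\lambda$, split $[0,Nt]$ into $N$ equal intervals. Convexity of the exponential and stationarity give $z_\lambda(Nt)\le z_1(t)$. Hence $I'[u_\lambda]\le N^pI'[u_1]$.

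Finally, Jensen's inequality gives
$$
z_1(t)\le\int e^{-t\Gamma/h}d\mu.\tag{5.6}
$$
Integrating in $t$ proves the upper bound on $J^\pm$, since $\int\Gamma^{-p}d\mu_1$ and $\int\Gamma^{-p}d\mu_2$ are finite together. ∎

Lemmas 1 and 3 show that $R_p(h)\asymp J^-$. From now on, $\theta_0=(2p+1)/(2p+2)$. A *critical sequence* is a subsequence of the indices $n$, together with arbitrary times $r_n>0$ and states $x_n$ such that $\Gamma(x_n)\to0$.

**Lemma 4.** Suppose that $J/h^p\to\infty$. Let the functions $f_n$ satisfy
$$
|f_n(t,x)|\le C\sum_\pm u_\lambda^\pm(t/2,x)^{\theta_0}
$$
for some fixed $\lambda>0$, and suppose that $f_n(r_n,x_n)\to0$ along every critical sequence. Then $I[|f_n|]=o(J)$.

*Proof.* Given $y>0$, a diagonal argument gives $\kappa>0$ such that $|f_n|\le y$ on $\{\Gamma\le\kappa\}$ for large $n$. Fix $\theta\in(p/(p+1),\theta_0)$. On that set, $|f_n|\le y^{1-\theta/\theta_0}|f_n|^{\theta/\theta_0}$. By Lemmas 3 and 2(b),
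$$
I[|f_n|]\le Cy^{1-\theta/\theta_0}J+O(h^p),
$$
with $C$ independent of $y$. ∎

We now turn to the contrast. Put
$$
G(x,z)=\tfrac12\bigl\{z^{\mathsf T}(A_2^{-1}-A_1^{-1})(x)z+\log\det A_1^{-1}A_2(x)\bigr\},\qquad g(x,y)=G\Bigl(x,\frac{y-x}{\sqrt h}\Bigr).
$$
Then $g_i:=g(X_{t_{i-1}},X_{t_i})=\frac12\{F_i(\alpha_2^*)-F_i(\alpha_1^*)\}$. With $k_*=[n\tau_*]$, let
$$
\Lambda(k)=\sum_{i=1}^kg_i-\sum_{i=1}^{k_*}g_i,\qquad v_k=\frac1h\int_{\tau_*T}^{t_k}\Gamma(X_s)\,ds.
$$
Define $\hat\Lambda$ in the same way with $\hat\alpha_1,\hat\alpha_2$. The index $\hat k=[n\hat\tau_n]$ maximizes $\hat\Lambda$.

The process $Y^\pm$ is observed at the times $s_j=s_0^\pm+jh$, where $s_0^+=t_{k_*+1}-\tau_*T$ and $s_0^-=\tau_*T-t_{k_*}$. Set
$$
S_j^+=\sum_{i<j}g(Y^+_{s_i},Y^+_{s_{i+1}}),\qquad S_j^-=-\sum_{i<j}g(Y^-_{s_{i+1}},Y^-_{s_i}),
$$
with sums starting at $i=0$. Then $\Lambda(k_*+1+j)=g_{k_*+1}+S_j^+$ and $\Lambda(k_*-j)=S_j^-$.

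Let $a_+=a_2$, $a_-=a_1$ and $D_\pm=\pm a_\pm(A_2^{-1}-A_1^{-1})a_\pm$. Let $\Gamma_+=\Gamma$, and let $\Gamma_-$ be $\Gamma$ with the two regimes exchanged. The matrices $D_\pm$ are Lipschitz. Expanding in the eigenvalues of $A_1^{-1}A_2$ shows that
$$
\Gamma_\pm\asymp|D_\pm|^2\asymp\Gamma,\qquad\Gamma_\pm\sim\tfrac12|D_\pm|^2\sim\Gamma\quad\text{as }\Gamma\to0.\tag{5.7}
$$

**Lemma 5.** Let $Y=Y^\pm$ start at $x$ with $|x|\le h^{-1/4}$, let $W$ be its driving Wiener process, and put $Z=W_h/\sqrt h$ and $w=1+|x|$. Let $\eta=g(x,Y_h)$ for the sign $+$, and $\eta=-g(Y_h,x)$ for the sign $-$. Then
$$
\eta=\tfrac12\operatorname{tr}\{D_\pm(x)(ZZ^{\mathsf T}-I_d)\}-\tfrac12\Gamma_\pm(x)+\varrho,
$$
$$
\mathbb E_x\varrho^2\le Chw^2,\qquad|\mathbb E_x\varrho|\le Cw\bigl(\sqrt{h\Gamma(x)}+h\bigr).
$$
For the equation without drift, this holds for all $x$ with $w=1$. Moreover, there are $\lambda_0,c_0>0$ such that
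$$
\mathbb E_x\exp\{\lambda_0(\eta+c_0V_h)\}\le e^{Ch}.\tag{5.8}
$$

*Proof.* Let $z=(Y_h-x)/\sqrt h$. The Burkholder inequality gives $\|z-a_\pm(x)Z\|_{L^q}\le C_q\sqrt h\,w$. The two main terms add up to $\pm G(x,a_\pm(x)Z)$. Since $|A_2^{-1}-A_1^{-1}|\le C\sqrt\Gamma$, replacing $a_\pm(x)Z$ by $z$ costs at most $Cw\sqrt{h\Gamma(x)}$ in $L^2$.

For the sign $-$ there is the further error
$$
G(Y_h,z)-G(x,z)=\sqrt h\,\partial_xG(x,z)\cdot z+O\bigl(h(1+|z|^4)\bigr).
$$
Its $L^2$ norm is $O(\sqrt h)$. The polynomial $\partial_xG(x,z)\cdot z$ is odd in $z$, so it has mean zero at $z=a_-(x)Z$. The mean of this error is therefore $O(hw)$. This proves the expansion.

Because $\Gamma$ is bounded below outside a compact set, $hw^2\le C\{h+\sqrt h\,\Gamma(x)\}$. Hence $\mathbb E_x\eta\le-c\Gamma(x)+Ch$. By (5.1), $\chi=\eta+c_0V_h$ satisfies the same kind of bound if $c_0$ is small.

With $U=h^{-1/2}\sup_{s\le h}|Y_s-x|$, we have
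$$
|\chi|\le C\bigl\{1\wedge(\sqrt{\Gamma(x)}+\sqrt h\,U)\bigr\}(1+U^2),
$$
and $\mathbb E_xe^{cU^2}\le C$ by (5.2). The inequality $e^y\le1+y+y^2e^{|y|}$ gives, for small $\lambda_0$,
$$
\mathbb E_xe^{\lambda_0\chi}\le1+\lambda_0\{-c\Gamma(x)+Ch\}+C\lambda_0^2\{\Gamma(x)+h\}\le1+Ch.\qquad∎
$$

**Lemma 6.** There are events $\Omega_n$, with $P(\Omega_n^c)=O(h^q)$ for every $q$, on which $\sup_{0\le t\le T}|X_t|\le h^{-1/4}$ and
$$
|\hat\Lambda(k)-\Lambda(k)|\le Ch^{\varepsilon/2}\bigl(1+|t_k-\tau_*T|+|v_k|\bigr),\qquad0\le k\le n.
$$
Here we take $\varepsilon\le1/2$ in [C3], as we may.

*Proof.* Put $\delta=\varepsilon/4$ and $U_i=h^{-1/2}\sup_{t_{i-1}\le t\le t_i}|X_t-X_{t_{i-1}}|$. For $l=1,2$, let
$$
f_i=\partial_\alpha F_i(\alpha_l^*)=\operatorname{tr}\bigl\{\partial_\alpha A^{-1}(X_{t_{i-1}},\alpha_l^*)\bigl(h^{-1}\Delta X_i\Delta X_i^{\mathsf T}-A_l(X_{t_{i-1}})\bigr)\bigr\},
$$
and let $\bar f_i$ be its conditional mean given the path up to $t_{i-1}$. Write $\sum'$ for the sum over the $N=|k-k_*|$ increments between $t_{k_*}$ and $t_k$.

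Let $\Omega_n$ be the event that, for all $i,k,l$,
$$
|\hat\alpha_l-\alpha_l^*|\le h^{1/2+3\delta},\qquad|X_{t_i}|\le h^{-\delta},\qquad U_i\le h^{-\delta},\qquad\Bigl|{\sum}'(f_i-\bar f_i)\Bigr|\le h^{-\delta}\sqrt N.
$$
There are $O(n)=O(h^{-2})$ conditions. Each fails with probability $O(h^q)$ for every $q$, by [C3], the moment bounds and the Burkholder inequality.

On $\Omega_n$, freezing the coefficients at $X_{t_{i-1}}$ and then using (5.1) gives
$$
|\bar f_i|\le C\bigl\{\Gamma(X_{t_{i-1}})^{1/2}+h^{1/2-\delta}\bigr\}\le C\bigl\{(v_i-v_{i-1})^{1/2}+h^{1/2-\delta}\bigr\}.
$$
This includes the increment that contains the change, whose frozen covariance is a convex combination of $hA_1$ and $hA_2$. By Taylor's formula and the Cauchy–Schwarz inequality,
$$
|\hat\Lambda(k)-\Lambda(k)|\le Ch^{1/2+3\delta}\Bigl\{h^{-\delta}\sqrt N+\sqrt{N(1+|v_k|)}+Nh^{1/2-\delta}\Bigr\}+CNh^{1+4\delta}.
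$$
The right side is at most $Ch^{2\delta}(1+Nh+|v_k|)$. ∎

**Lemma 7.** There is a random variable $\zeta\ge1$, with $\mathbb E_xe^{c\zeta}\le C$ for $|x|\le h^{-1/4}$, such that
$$
V^\pm_{|e_n|}\le C(\zeta+|e_n|)\quad\text{on }\Omega_n\cap\{\pm e_n>0\}.\tag{5.9}
$$
For some fixed $\lambda>0$ and all $t,x$,
$$
P_x(|e_n|>t,\ \Omega_n)\le C\sum_\pm u_\lambda^\pm(t/2,x)^{\theta_0}.\tag{5.10}
$$

*Proof.* Let $N^\pm$ be the first $j$ with $|Y^\pm_{s_j}|>h^{-1/4}$. By (5.8), for a suitable $C_0$ the sequence $\exp\{\lambda_0(S_j^\pm+c_0V^\pm_{s_j}-C_0s_j)\}$, stopped at $N^\pm$, is a supermartingale with bounded initial value. The maximal inequality shows that
$$
\zeta=1+|g_{k_*+1}|+\sum_\pm\sup_{j\le N^\pm}\bigl(S_j^\pm+c_0V^\pm_{s_j}-C_0s_j\bigr)_+
$$
has the stated exponential moment; for $g_{k_*+1}$ we use (5.2).

On $\Omega_n$, with $s=|t_{\hat k}-\tau_*T|$, Lemma 6 gives
$$
0\le\hat\Lambda(\hat k)\le\zeta-c_0|v_{\hat k}|+C_0s+Ch^{\varepsilon/2}(1+s+|v_{\hat k}|).
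$$
Since $|\hat\tau_nT-t_{\hat k}|\le h$ and $\Gamma$ is bounded, (5.9) follows.

For (5.10) we may assume $|x|\le h^{-1/4}$. Split according to $t+l<|e_n|\le t+l+1$, $l=0,1,\dots$. For small $\lambda$, the Markov and Hölder inequalities give
$$
P_x(\pm e_n>t,\ \Omega_n)\le\sum_{l\ge0}P_x\bigl(V^\pm_{t+l}\le C(\zeta+t+l+1)\bigr)\le C\sum_{l\ge0}e^{C(t+l)}u_\lambda^\pm(t+l,x)^{\theta_0}.
$$
By (5.4) and Lemma 2(a), $u_\lambda^\pm(t+l,x)\le u_\lambda^\pm(t/2,x)\,e^{M(1-t/2-l)}$. Taking $M$ large proves (5.10). ∎

Define $\mathbb S^\pm(v)=S_j^\pm$ for $V^\pm_{s_j}\le v<V^\pm_{s_{j+1}}$, and $\mathbb S^\pm(v)=0$ for $v<V^\pm_{s_0}$. The next lemma says that, near the blind set, the contrast becomes independent of the clock $V$.

**Lemma 8.** Every critical sequence has a subsequence along which, under $P_{x_n}$,
$$
(\mathbb S^+,\mathbb S^-,V^+_{r_n},V^-_{r_n})\xrightarrow{d}\bigl(\mathcal W^+(v)-\tfrac v2,\ \mathcal W^-(v)-\tfrac v2,\ \upsilon^+,\ \upsilon^-\bigr).
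$$
The processes converge in the locally uniform topology. The four limits are independent, $\mathcal W^\pm$ are standard Wiener processes, and $\upsilon^+,\upsilon^-$ have the same law on $[0,\infty]$.

*Proof.* The two sides are independent, so we treat one of them and omit the sign.

[i] *Removal of the drift.* By Lemma 2(a), there are $\epsilon_n\to0$ with $\epsilon_n/h\to\infty$ such that $V_{\epsilon_n/2}\to\infty$ in probability on both sides. Thus only the path on $[0,\epsilon_n]$ matters. The sequence $x_n$ is bounded. By Girsanov's theorem, removing the drift on this interval changes the law by $o(1)$ in total variation. So we assume $dY=a_\pm(Y)\,dW$.

Choose integers $K=K_n\to\infty$, the same on both sides, so slowly that $K\{\epsilon_n+\Gamma(x_n)\}\to0$ and $Kh\le\epsilon_n/2$.

[ii] *Approximation of the clock.* Let $\bar Y$ be constant on each block $[s_{lK},s_{(l+1)K})$, with
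$$
\bar Y_{s_0}=x_n,\qquad\bar Y_{s_{(l+1)K}}=\bar Y_{s_{lK}}+a_1(\bar Y_{s_{lK}})(W_{s_{(l+1)K}}-W_{s_{lK}}).
$$
Put $\bar V_j=\sum_{i<j}\Gamma(\bar Y_{s_i})$. We use $a_1$ on both sides, so the law of $\bar V$ does not depend on the sign. By (5.1) and Doob's inequality,
$$
K\,\mathbb E\sup_{s\le\epsilon_n}\Gamma(Y_s)+K\,\mathbb E\sup_{s_0\le s\le\epsilon_n}\Gamma(\bar Y_s)\to0.\tag{5.11}
$$

Fix $L>1$. Let $N$ be the first multiple $j\ge0$ of $K$ such that $\bar V_{j+K}>L$ or $s_{j+K}>\epsilon_n$. Then $s_N\le\epsilon_n$ is a stopping time and $\bar V_N\le L$.

Put $\tilde Y_s=x_n+\int_{s_0}^sa_1(\bar Y_r)\,dW_r$. We have $\mathbb E|\tilde Y_s-\bar Y_s|^2\le CKh$ and
$$
|a_\pm(Y_s)-a_1(\bar Y_s)|^2\le C\{|Y_s-\bar Y_s|^2+\Gamma(\bar Y_s)\},\qquad\int_{s_0}^{s_N}\Gamma(\bar Y_s)\,ds\le Lh.
$$
Gronwall's lemma gives $\mathbb E|Y_{s\wedge s_N}-\tilde Y_{s\wedge s_N}|^2\le C_LKh$. Therefore
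$$
\mathbb E\sum_{i<N}|Y_{s_i}-\bar Y_{s_i}|^2+\frac1h\,\mathbb E\int_{s_0}^{s_N}|Y_s-\bar Y_s|^2ds\le C_LK\epsilon_n\to0.\tag{5.12}
$$

Apply the triangle inequality in $\ell^2$ and in $L^2$ to the Lipschitz function $|D|$. By (5.7), (5.11) and (5.12), each of
$$
V_{s_j},\qquad\sum_{i<j}\Gamma_\pm(Y_{s_i}),\qquad\frac12\sum_{i<j}|D(\bar Y_{s_i})|^2\tag{5.13}
$$
equals $\bar V_j+o_p(1)$, uniformly in $j\le N$.

Since $V_{\epsilon_n/2}\to\infty$, we have $s_N<\epsilon_n/2$ with probability tending to one. On this event $\bar V_{N+K}>L$. Hence $\bar V_N=L+o_p(1)$ by (5.11), and
$$
V_{r_n}\wedge L=\bar V_{[r_n/h]}\wedge L+o_p(1).\tag{5.14}
$$

[iii] *Approximation of the contrast.* Put $Z_i=(W_{s_{i+1}}-W_{s_i})/\sqrt h$ and
$$
M_j=\frac12\sum_{i<j}\operatorname{tr}\{D(\bar Y_{s_i})(Z_iZ_i^{\mathsf T}-I_d)\}.
$$
By the Doob and Cauchy–Schwarz inequalities, the partial sums up to $N$ of the remainders in Lemma 5 are uniformly $O_p(\sqrt{\epsilon_n})$. Replacing $D(Y_{s_i})$ by $D(\bar Y_{s_i})$ produces a martingale error, which is negligible by (5.12). Thus
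$$
\max_{j\le N}|S_j-M_j+\bar V_j/2|=o_p(1).
$$
The oscillation of $M$ within block $l$ has conditional fourth moment at most $C\{K\Gamma(\bar Y_{s_{lK}})\}^2$. The expected sum of these bounds over the blocks before $N$ tends to zero by (5.11). It is therefore enough to study $M$ at the ends of blocks.

[iv] *Independence.* Let $\bar Z_l$ be $K^{-1/2}$ times the sum of the $Z_i$ in block $l$, and let $\mathcal H=\sigma(\bar Z_l:l\ge0)$. The variables $\bar Y$, $\bar V$ and $N$ are $\mathcal H$-measurable. By Cochran's theorem,
$$
\sum_{i\text{ in block }l}Z_iZ_i^{\mathsf T}=\bar Z_l\bar Z_l^{\mathsf T}+\Sigma_l,
$$
where the $\Sigma_l$ are independent Wishart matrices with $K-1$ degrees of freedom, independent of $\mathcal H$.

The terms $\bar Z_l\bar Z_l^{\mathsf T}-I_d$ contribute to $M$ a martingale of variance at most $CL/K\to0$. The remaining terms are
$$
\tfrac12\operatorname{tr}\{D(\bar Y_{s_{lK}})(\Sigma_l-(K-1)I_d)\}.
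$$
Given $\mathcal H$, they are independent and centred. Their variances are $\frac{K-1}2|D(\bar Y_{s_{lK}})|^2$, and their fourth moments are bounded by a constant times the squared variances. By (5.11), Lyapunov's condition holds in probability. By (5.13), the cumulated variances are uniformly close to $V_{s_{lK}}$.

The invariance principle for triangular arrays (Prokhorov, 1956) now applies conditionally on $\mathcal H$. On $[0,L-1]$, the process $\mathbb S(v)+v/2$ is within $o_p(1)$ of a process whose conditional law converges in probability to Wiener measure.

Finally, take a subsequence along which the $\mathcal H$-measurable variable $\bar V_{[r_n/h]}$ converges in law on $[0,\infty]$. Since $L$ is arbitrary, (5.14) completes the proof. ∎

**Proof of Theorem 1.** By (5.10) and Lemma 2(b), for each $\kappa>0$,
$$
P(|e_n|>Mh)\le\mu_1(\Gamma<\kappa)+Ce^{-c_\kappa M}+o(1).
$$
This proves tightness. Since $|e_n|\le T=o(h^{-1})$, Lemma 6 gives
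$$
\mathbb E|e_n|^p=I\bigl[P_x(|e_n|>t,\ \Omega_n)\bigr]+o(h^p).\tag{5.15}
$$
Part (i) follows from (5.10) and Lemma 3.

Now suppose that $\int\Gamma^{-p}d\mu_1=\infty$. Under $P_x$ we have $V^-_{hr}\to r\Gamma(x)$, so Fatou's lemma gives $J^-/h^p\to\infty$. By Lemma 8, $u^+-u^-$ tends to zero along critical sequences. Lemma 4 then gives $J^+-J^-=o(J)$. Consequently
$$
J\asymp J^-\asymp R_p(h),\qquad R_p(h)/h^p\to\infty.\tag{5.16}
$$

Let $\mathcal X_n=\{x:P_x(\Omega_n^c)\le h\}$. Then $\mu_1(\mathcal X_n^c)=O(h^q)$ for every $q$. By (5.10) and Lemmas 1 and 2(a), $\mathcal X_n^c$ contributes $o(h^p)$ to both (5.15) and $R_p(h)$. It remains to apply Lemma 4 to
$$
f_n(t,x)=1_{\mathcal X_n}(x)\bigl\{P_x(|e_n|>t,\ \Omega_n)-\mathbb E_xH(V_t^-)\bigr\}.
$$
The required domination follows from (5.10) and Lemma 1.

Take a critical sequence with $x_n\in\mathcal X_n$, and pass to a subsequence as in Lemma 8. Under $P_{x_n}$, (5.10) and Lemma 2(a) give $e_n=o_p(1)$. By (5.9), the variable
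$$
\hat v=\frac1h\int_{\tau_*T}^{\hat\tau_nT}\Gamma(X_s)\,ds=v_{\hat k}+o_p(1)
$$
is tight. Also $g_{k_*+1}=o_p(1)$, because $\Gamma(x_n)\to0$.

By Lemmas 6 and 8, $\hat\Lambda(k)$, viewed as a function of $v_k$, converges in law to $\mathcal W(v)-|v|/2$ in the locally uniform topology. The limit has a unique maximizer. The argmax continuous mapping theorem gives
$$
(\hat v,V^+_{r_n},V^-_{r_n})\xrightarrow d(\xi,\upsilon^+,\upsilon^-),
$$
with independent components.

The event $\{|e_n|>r_n\}$ equals $\{\hat v>V^+_{r_n}\}\cup\{\hat v<-V^-_{r_n}\}$. The law of $\xi$ is continuous and symmetric, so the probability of this event tends to
$$
\tfrac12\mathbb EH(\upsilon^+)+\tfrac12\mathbb EH(\upsilon^-)=\mathbb EH(\upsilon^-).
$$
This is also the limit of $\mathbb E_{x_n}H(V^-_{r_n})$. Hence $f_n(r_n,x_n)\to0$, and Lemma 4 with (5.16) proves (ii). ∎

The next bound is of the type proved by Bogachev et al. (2016). We include a short proof.

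**Lemma 9.** Let $P_h^l(x,\cdot)$ be the transition law of regime $l$. Then
$$
\mathrm{KL}\bigl(N(x,hA_l(x))\,\big\|\,P_h^l(x,\cdot)\bigr)\le Ch(1+|x|)^2.
$$

*Proof.* Omit $l$. For $\phi\in C_c^\infty$, put $\psi(s,y)=\log P_{h-s}e^\phi(y)$. By [C1], $\psi$ is $C^{1,2}$ with bounded space derivatives, and
$$
\partial_s\psi+\mathcal L\psi+\tfrac12\nabla\psi^{\mathsf T}A\nabla\psi=0.
$$
Let $q_s$ be the density of $N(x,sA(x))$. Integration by parts gives
$$
\frac d{ds}\int\psi\,q_s\,dy=\int\bigl(\Xi\cdot\nabla\psi-\tfrac12\nabla\psi^{\mathsf T}A\nabla\psi\bigr)q_s\,dy\le C\int|\Xi|^2q_s\,dy,
$$
where
$$
\Xi=\tfrac12\operatorname{div}A(y)+\tfrac12\{A(y)-A(x)\}\nabla\log q_s(y)-b(y).
$$
Since $|\Xi|\le C(1+|y|+|y-x|^2/s)$, integrating over $s\in(0,h)$ gives
$$
\int\phi\,q_h\,dy-\log P_he^\phi(x)\le Ch(1+|x|)^2.
$$
The supremum of the left side over $\phi$ is the relative entropy. ∎

**Proof of Theorem 2.** Let $P^l_{x,j}$ be the law of $j$ successive observations of regime $l$ started at $x$. Let $\mathcal A_j(x)$ be the total mass of $P^1_{x,j}\wedge P^2_{x,j}$, and let $P^{(k)}$ be the law of the data when $\tau_*=k/n$.

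The likelihoods of $P^{(k)}$ and $P^{(k+j)}$ differ only in steps $k+1,\dots,k+j$, and $X_{t_k}\sim\mu_1$ under both. Hence $P^{(k)}\wedge P^{(k+j)}$ has mass $\int\mathcal A_j\,d\mu_1$.

We use the averaging argument of Chazan et al. (1975). For any estimator,
$$
P^{(k)}\bigl(n\tilde\tau_n-k\ge j/2\bigr)+P^{(k+j)}\bigl(n\tilde\tau_n-(k+j)<-j/2\bigr)\ge\int\mathcal A_j\,d\mu_1,
$$
because the two events are complementary. Take $j=\lceil t/h\rceil$ with $t\le1$. Sum over all $k$ for which $k/n$ and $(k+j)/n$ lie in $[\underline\tau,\overline\tau]$. Only a fraction $O(1/T)$ of the grid points is lost at the boundary. Integrating against $pt^{p-1}dt$ gives
$$
\sup_{\tau_*}\mathbb E|2T(\tilde\tau_n-\tau_*)|^p\ge(1-C/T)\,I\bigl[1_{\{t\le1\}}\mathcal A_{\lceil t/h\rceil}(x)\bigr].\tag{5.17}
$$

We apply Lemma 4 to
$$
f_n(t,x)=\bigl(\mathbb E_xH_0(V_t^-)-1_{\{t\le1\}}\mathcal A_{\lceil t/h\rceil}(x)\bigr)_+.
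$$
Domination follows from Lemma 1. Along a critical sequence with $r_n$ bounded below, $f_n(r_n,x_n)\to0$ by Lemma 2(a).

So let $r_n\to0$ and $j=\lceil r_n/h\rceil$. Let $Q^l$ be the law of $j$ steps of the chain with kernel $N(x,hA_l(x))$, started at $x_n$. Lemma 9 and the chain rule give $\mathrm{KL}(Q^l\|P^l_{x_n,j})\le Cjh\to0$. Moreover, $\log(dQ^1/dQ^2)$ is exactly the sum of $g$ over the $j$ steps. Taking $\tau_*$ on the grid and using Pinsker's inequality, we get
$$
\mathcal A_j(x_n)=\mathbb E_{x_n}\bigl[1\wedge\exp(g_{k_*+1}+S^+_{j-1})\bigr]+o(1).
$$
Here $g_{k_*+1}=o_p(1)$ and $S^+_{j-1}=\mathbb S^+(V^+_{r_n}+o_p(1))$. Along a subsequence from Lemma 8, the lower limit of $\mathcal A_j(x_n)$ is therefore at least $\mathbb EH_0(\upsilon^+)$, where $H_0(\infty)=0$. This is the limit of $\mathbb E_{x_n}H_0(V^-_{r_n})$. Thus $f_n(r_n,x_n)\to0$.

By Lemmas 4 and 1, together with (5.16), whose proof did not use [C3], the right side of (5.17) is at least $(\frac12-o(1))R_p(h)$. ∎

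**Proof of Corollary 1.** If $\inf\Gamma>0$, apply Theorem 1(i). Otherwise [B] gives a point $z\in\mathcal Z$, and $\Gamma(x)\le C|x-z|^2$ by (5.1). For $d\le2p$ this implies $\int\Gamma^{-p}d\mu_1=\infty$. The claim follows from Theorem 2 and (5.16). ∎

**Proof of Theorem 3.** Put
$$
\ell_h(x)=\min_{j\le k}\bigl(h/|\partial_x^j\Delta(x)|^2\bigr)^{1/(j+1)}.
$$
Let $\mathcal K$ be a closed ball outside which $\Gamma$ is bounded below. On $\mathcal K$ we have $ch\le\ell_h\le Ch^{1/(k+1)}$, and outside it $\ell_h\le Ch$. We may therefore redefine $\ell_h=h$ outside $\mathcal K$ without changing the order of $\int\ell_h^p\,d\mu_1$.

We claim that for some $\eta>0$, all small $h$ and all $x$,
$$
\eta\le u(\ell_h(x),x)\le1-\eta,\qquad u\in\{u^-,u^0\}.\tag{5.18}
$$
Outside $\mathcal K$ this follows from Lemma 2(b) and the boundedness of $\Gamma$.

Take any sequence $h\to0$ and $x_h\in\mathcal K$, and put $t=\ell_h(x_h)$. Since $t^{k+1}\le Ch$, Taylor's formula gives
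$$
\sqrt{t/h}\,\Delta(x_h+\sqrt t\,y)=\Pi_h(y)+O(\sqrt t)
$$
locally uniformly in $y$. Here $\Pi_h$ is a matrix polynomial of degree at most $k$ with $\max_j|\partial^j\Pi_h(0)|=1$. Along a subsequence, $x_h\to x$ and $\Pi_h\to\Pi\ne0$. Then
$$
\frac1h\int_0^t|\Delta(Y_s)|^2ds\xrightarrow d\int_0^1|\Pi(a_1(x)W_r)|^2dr.
$$
The limit is almost surely finite and positive, because the zero set of $\Pi$ is null. Together with (5.1), this proves (5.18).

The lower bound in (5.18) gives $J^-\ge\eta\int\ell_h^p\,d\mu_1$. For the upper bound, split the integral according to whether $\delta t<\ell_h(x)$. By (5.18) and (5.5),
$$
J^-\le\delta^{-p}\int\ell_h^p\,d\mu_1+\frac{p\delta}\eta J^-.
$$
Take $\delta=\eta/(2p)$ and recall that $R_p(h)\asymp J^-$. ∎

**Proof of Theorem 4.** Near $\mathcal Z$ we have $\Gamma\asymp\operatorname{dist}(\cdot,\mathcal Z)^2$, which gives the integrability criterion.

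Put $z_h(t)=\int u^-(t,x)\,d\mu_1(x)$. By (5.6), $z_h(t)\le C(h/t)^{m/2}$. By (5.18) with $k=1$, $\sup_xu^-(C\sqrt h,x)\le1-\eta$. Hence (5.4) gives
$$
z_h(t)\le C(h/t)^{m/2}e^{-ct/\sqrt h}.\tag{5.19}
$$

We next show that
$$
(t/h)^{m/2}z_h(t)\to\Psi(s)\quad\text{if }t/h\to\infty\text{ and }t/\sqrt h\to s\in[0,\infty).\tag{5.20}
$$
By Lemma 2(b), only a small tubular neighbourhood of $\mathcal Z$ contributes. In it, write $x=z+ry$, where $r=\sqrt{h/t}\to0$, $z\in\mathcal Z$, and $y$ is normal to $\mathcal Z$ at $z$. The Jacobian is at most $Cr^m$, and it is $r^m(1+o(1))$ for fixed $y$.

For fixed $y$, the process $\{(Y^-_{tv}-z)/r\}_{v\le1}$ converges in law to $y+s\,a_1(z)W_v$. Therefore
$$
V_t^-\xrightarrow d\frac12\int_0^1\bigl|Q(z)^{1/2}(y+s\,a_1(z)W_v)\bigr|^2dv.
$$
Splitting according to whether the path moves by more than $r|y|/2$, we get from (5.2) that $u^-(t,z+ry)\le C(1+|y|)^{-m-1}$. Dominated convergence therefore applies.

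Substitute $w=Q(z)^{1/2}y$ and diagonalize $Q^{1/2}A_1Q^{1/2}$ on the normal space. The integral over $y$ becomes $(\det'Q)^{-1/2}$ times a product of $m$ scalar integrals. For a scalar Wiener process $B$, the Cameron–Martin formula (see Borodin and Salminen, 2002) reads
$$
\mathbb E\exp\Bigl(-\frac12\int_0^1(w+\gamma B_v)^2dv\Bigr)=(\cosh\gamma)^{-1/2}\exp\Bigl(-\frac{w^2\tanh\gamma}{2\gamma}\Bigr).
$$
Its integral over $w\in\mathbb R$ is $(2\pi\gamma/\sinh\gamma)^{1/2}$. Taking $\gamma=\omega_j(z)s$ proves (5.20).

Now $J^-(h)=\int_0^\infty pt^{p-1}z_h(t)\,dt$. If $p>m/2$, substitute $t=s\sqrt h$. By (5.19) and (5.20),
$$
J^-(h)\sim h^{(2p+m)/4}\int_0^\infty ps^{p-1-m/2}\Psi(s)\,ds.
$$

If $p=m/2$, the ranges $t\le Mh$ and $t\ge\sqrt h/M$ contribute $O(h^p)$ for fixed $M$. Between them, (5.20) shows that $(t/h)^pz_h(t)$ is uniformly close to $\Psi(0)$ when $M$ is large and $h$ is small. Thus
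$$
J^-(h)\sim\frac p2\,\Psi(0)\,h^p\log(1/h).
$$

In both cases $J^-(h/\lambda)/J^-(h)\to\lambda^{-(2p+m)/4}$. On the support of $\varpi$ this ratio is at most $J^-(8h)/J^-(h)$, which is bounded. The theorem follows from (5.3), dominated convergence and $c_\gamma=\int\lambda^{-\gamma}d\varpi(\lambda)$. ∎

## References

Bogachev, V. I., Röckner, M. and Shaposhnikov, S. V. (2016). Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *J. Funct. Anal.* 271, 1262–1300.

Borodin, A. N. and Salminen, P. (2002). *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed. Birkhäuser.

Chan, H. P. (2023). Minimizing change-point estimation error. arXiv:2302.00235.

Chazan, D., Zakai, M. and Ziv, J. (1975). Improved lower bounds on signal parameter estimation. *IEEE Trans. Inform. Theory* 21, 90–93.

De Gregorio, A. and Iacus, S. M. (2008). Least squares volatility change point estimation for partially observed diffusion processes. *Comm. Statist. Theory Methods* 37, 2342–2357.

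Haussmann, U. G. and Pardoux, E. (1986). Time reversal of diffusions. *Ann. Probab.* 14, 1188–1205.

Iacus, S. M. and Yoshida, N. (2012). Estimation for the change point of volatility in a stochastic differential equation. *Stochastic Process. Appl.* 122, 1068–1092.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Poggi, B. (2021). Applications of the landscape function for Schrödinger operators with singular potentials and irregular magnetic fields. arXiv:2107.14103.

Prokhorov, Yu. V. (1956). Convergence of random processes and limit theorems in probability theory. *Theory Probab. Appl.* 1, 157–214.

Shen, Z. (1995). $L^p$ estimates for Schrödinger operators with certain potentials. *Ann. Inst. Fourier* 45, 513–546.

Tonaki, Y., Kaino, Y. and Uchida, M. (2021). Estimation for change point of discretely observed ergodic diffusion processes. arXiv:2102.06871.

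Tonaki, Y. and Uchida, M. (2021). Change point inference in ergodic diffusion processes based on high frequency data. arXiv:2104.11438.

Uchida, M. and Yoshida, N. (2012). Adaptive estimation of an ergodic diffusion process based on sampled data. *Stochastic Process. Appl.* 122, 2885–2924.

Yao, Y.-C. (1987). Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables. *Ann. Statist.* 15, 1321–1328.

Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Ann. Inst. Statist. Math.* 63, 431–479.
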